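\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Diffusions in a truncated Weyl chamber:\\ how far the logarithmic large-deviation principle extends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"onig and Schmid proved a large-deviation principle, with speed $k^2$ and logarithmic rate function, for $k$ Brownian motions conditioned neither to collide nor to leave $(0,\pi)$ up to a time $t_k\ge16$. We consider arbitrary diffusions whose scale and speed measures are finite, atomless and of full support. If these two measures are not mutually singular, or equivalently if the eigenvalues satisfy $\lambda_k=O(k^2)$, then the same principle holds in a suitable coordinate as soon as $kt_k\to\infty$. For Brownian motion this condition on the time is necessary, whatever the starting points. The principle for the quasi-stationary distribution forces $\lambda_k=k^{2+o(1)}$, and for every $\omega_k\to\infty$ we construct a diffusion with $\lambda_k=O(\omega_kk^2)$ for which even the law of large numbers fails.
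\end{abstract}

\section{Introduction}

\noindent We want to find out how far a large-deviation principle of K\"onig and Schmid \cite{KS} can be extended. Let $I=(0,\pi)$, and let $W_k=\{x\in I^k\colon x_1<\dots<x_k\}$ be the truncated Weyl chamber. Let $X=(X_1,\dots,X_k)$ consist of independent copies of a diffusion on $I$, and let $\tau$ be its exit time from $W_k$. We study
$$
Q_{x,t}=\P_x(X(t)\in\cdot\mid\tau>t)\qquad\text{and}\qquad Q=\lim_{t\to\infty}Q_{x,t}
$$
as $k\to\infty$, suppressing $k$ in the notation. The measure $Q$ is the quasi-stationary distribution. For $\mu$ in the space $\mathcal M_1$ of probability measures on $[0,\pi]$, with the weak topology, put $c_j(\mu)=\int\cos(ju)\,\mu(\d u)$ and
\begin{equation}\label{R}
R(\mu)=\frac12\iint\log\frac1{2|\cos u-\cos v|}\,\mu(\d u)\mu(\d v)=\sum_{j\ge1}\frac{c_j(\mu)^2}{j}.
\end{equation}
After shifting and scaling, the type A case of \cite[Thm.~4.1]{KS} says the following. For Brownian motion and $t_k\ge16$, the empirical measure satisfies under $Q_{x,t_k}$, uniformly in $x$, a large-deviation principle (LDP) with speed $k^2$ and rate function $R$. The only zero of $R$ is the uniform distribution, so the cosines of the endpoints obey the arcsine law. All LDPs below have speed $k^2$.

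The proof in \cite{KS} uses a trigonometric identity which turns the principal eigenfunction into a Vandermonde determinant. This raises two questions. How small may $t_k$ be? And does the logarithmic energy survive for diffusions that have no such identity?

Throughout, $s$ and $m$ are finite atomless measures on $I$ of full support. The diffusion has generator $\frac12\frac{\d}{\d m}\frac{\d}{\d s}$ and is killed at $0$ and $\pi$. Brownian motion is the case where $s$ and $m$ are Lebesgue measure. Let $\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $H=-\frac{\d}{\d m}\frac{\d}{\d s}$, and define the Hellinger measure $\eta$ by
$$
\d\eta=\sqrt{\frac{\d s}{\d(s+m)}\,\frac{\d m}{\d(s+m)}}\;\d(s+m).
$$
Krein's formula \cite{KK} states that
\begin{equation}\label{Krein}
\lim_{j\to\infty}j/\sqrt{\lambda_j}=\eta(I)/\pi .
\end{equation}
Hence $s$ and $m$ fail to be mutually singular if and only if $\lambda_k=O(k^2)$. In this case we call the diffusion {\it nonsingular} and put $\xi(x)=\pi\,\eta((0,x))/\eta(I)$. A {\it coordinate} is a continuous nondecreasing map $\zeta$ of $[0,\pi]$ onto itself, and we write $\mu^\zeta_y=\frac1k\sum_i\delta_{\zeta(y_i)}$ for $y\in W_k$. Our first result combines Theorems~\ref{thm-stat} and~\ref{thm-kernel}.

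\begin{theorem}[Universality]\label{thm-A}
Let the diffusion be nonsingular, and let $kt_k\to\infty$. Then, for every sequence of starting points $x^{(k)}\in W_k$, the measure $\mu^\xi$ satisfies under $Q_{x^{(k)},t_k}$ the LDP with rate function $R$. The same holds under $Q$.
\end{theorem}

No continuity or ellipticity is assumed. The theorem covers skew Brownian motion, and $\d X=\sigma(X)\,\d B$ for every Borel function $\sigma\colon I\to(0,\infty)$ with $\sigma^{-2}$ integrable. The measures $s$ and $m$ may even be mutually singular outside an arbitrarily short interval. The next two results show what goes wrong beyond the two hypotheses.

\begin{theorem}[Lower bound on the time]\label{thm-B}
For Brownian motion, suppose that $\liminf_k kt_k<\infty$. Then there is no sequence $x^{(k)}\in W_k$ for which the empirical measure satisfies under $Q_{x^{(k)},t_k}$ the large-deviation lower bound with rate function $R$.
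\end{theorem}

In the notation of \cite{KS}, where the interval has length $\pi r_k$, the hypothesis $t_k\ge16r_k^2$ is thus replaced by the necessary and sufficient condition $kt_k/r_k^2\to\infty$.

\begin{theorem}[Singular diffusions]\label{thm-C}
\begin{enumerate}
\item[(i)] If, for some coordinate $\zeta$, the measure $\mu^\zeta$ satisfies under $Q$ the large-deviation lower bound with rate function $R$, then $\lambda_k=k^{2+o(1)}$.
\item[(ii)] For every positive sequence $\omega_k\to\infty$ there is a diffusion with $\lambda_k=O(\omega_kk^2)$ such that in no coordinate $\zeta$ does $\mu^\zeta$ converge in $Q$-probability to the uniform distribution.
\end{enumerate}
\end{theorem}

For each $t$, the measure $Q$ is a mixture of the $Q_{x,t}$. A failure under $Q$ therefore rules out a principle uniform in $x$, for every choice of times. Part (i) excludes, for example, Brownian motion time-changed by the dyadic Bernoulli measure with weights $p\ne1-p$. There $\lambda_k\asymp k^{1/\gamma}$, where $(p/2)^\gamma+((1-p)/2)^\gamma=1$ and so $\gamma<\frac12$; see \cite{SV}. Part (ii) shows that $O(k^2)$ cannot be replaced by any bound of larger order. We do not classify the singular diffusions with $\lambda_k=k^{2+o(1)}$.

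LDPs with logarithmic rate function go back to Ben Arous and Guionnet \cite{BG}. Like the theorem of Eichelsbacher and Stolz \cite{ES} applied in \cite{KS}, they start from a density containing a Vandermonde determinant. For determinants of eigenfunctions of smooth semiclassical Schr\"odinger operators, Deleporte and Lambert proved a law of large numbers with exponential bounds of speed $k$ \cite{DL1}, and a central limit theorem \cite{DL2}. Non-colliding diffusions with general coefficients, and the duality which exchanges scale and speed, were studied by Assiotis, O'Connell and Warren \cite{AOW}. Brownian motion conditioned never to leave $W_k$ mixes in total variation at times of order $(\log k)/k$, which is later than the threshold found here; see M\'eliot \cite{Me}, and \cite{CA} for Dyson--Jacobi processes.

Our upper bound combines Agmon's method \cite{Ag}, with the logarithmic energy itself as the weight, and the bracketing of Dyson and Lenard \cite{DyL}. The main point is the lower bound. A Cauchy--Schwarz inequality compares Brownian motion with the diffusion and its dual together, so that the {\it upper} bound for the dual yields the {\it lower} bound for the diffusion.

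Section~\ref{sec-exp} collects classical facts. Section~\ref{sec-LDP} treats $Q$, and Section~\ref{sec-relax} completes the proof of Theorem~\ref{thm-A}. Theorems~\ref{thm-B} and~\ref{thm-C} are proved in Sections~\ref{sec-short} and~\ref{sec-sing}.

\section{Eigenfunction expansions}\label{sec-exp}

\noindent For the one-particle facts recalled here see \cite{GK,KK}. A prime denotes $\d/\d s$. Constants $c,C\in(0,\infty)$ may depend on $s$ and $m$, but not on $k$ unless indicated. Formula \eqref{Krein} also holds on each subinterval, with Dirichlet or Neumann conditions. The eigenfunctions $\phi_j$, normalised in $L^2(m)$, satisfy $\int\phi_j'^2\,\d s=\lambda_j$, whence $|\phi_j|^2\le s(I)\lambda_j$.

Let $[k]=\{1,\dots,k\}$. For $l=\{l_1<\dots<l_k\}\subset\N$ put
$$
F_l(x)=\pm\det[\phi_{l_i}(x_j)],\qquad E_l=\sum_{i\in l}\lambda_i,\qquad\Lambda_l=\prod_{i\in l}\lambda_i,\qquad\Pi_l=F_l^2\,m^k .
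$$
We omit the index when $l=[k]$. The $F_l$ form an orthonormal basis of $L^2(W_k,m^k)$. The functions $\phi_1,\dots,\phi_k$ form a Chebyshev system, and we choose the sign, depending on $k$ only, so that $F>0$ on $W_k$.

By the Karlin--McGregor formula \cite{KM}, the $m^k$-density $p_t(x,y)$ of $\P_x(X(t)\in\d y,\tau>t)$ is the determinant of the one-particle densities. Therefore
\begin{equation}\label{q}
q_t(x,y):=\frac{\e^{tE/2}p_t(x,y)}{F(x)F(y)}=\sum_l\e^{-t(E_l-E)/2}\chi_l(x)\chi_l(y),\qquad\chi_l=\frac{F_l}{F}.
\end{equation}
This kernel is strictly positive: the semigroup has a simple positive ground state and hence improves positivity \cite[Thm.~XIII.44]{RS}, and the Chapman--Kolmogorov equation then gives positivity at every point.

It follows from \eqref{q} that $Q=F\,m^k/\int F\,\d m^k$. We have $\|F\|_\infty^{-1}\le\int F\,\d m^k\le m(I)^{k/2}$, and $\|F\|_\infty\le(Ck\lambda_k)^{k/2}$ by Hadamard's inequality. So the Cauchy--Schwarz inequality gives, for every event $A$,
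\begin{equation}\label{QPi}
Q(A)\le(Ck\lambda_k)^{k/2}\,\Pi(A)^{1/2}.
\end{equation}

Let $G$ be the Green function of $H$. The kernel $K(x,y)=\det[G(x_i,y_j)]$ has the eigenfunctions $F_l$, with eigenvalues $\Lambda_l^{-1}$. The Gantmacher--Krein formula for minors of single-pair kernels \cite{GK} reads
\begin{equation}\label{K}
K(x,y)=\frac1{s(I)}\prod_{i=0}^ks\big((x_i,x_{i+1})\cap(y_i,y_{i+1})\big),
\end{equation}
where $x_0=y_0=0$ and $x_{k+1}=y_{k+1}=\pi$.

Let $h$ denote the Vandermonde determinant. For Brownian motion, $F(x)$ is proportional to $h(\cos x)\prod_i\sin x_i$ \cite{KS}, so under $\Pi$ the cosines form a Jacobi ensemble. In this case it is known that the empirical measure satisfies under $\Pi$ the LDP with rate function $2R$ \cite[Thm.~3.1]{ES}.

\section{Large-deviation principle in equilibrium}\label{sec-LDP}

\noindent In this section and the next the diffusion is nonsingular. After a linear time change we have $\eta(I)=\pi$ and $\lambda_j\sim j^2$. We write $\mu_x=\mu_x^\xi$, and we identify a Borel set $A\subset\mathcal M_1$ with the event $\{\mu_x\in A\}$. We metrise $\mathcal M_1$ by the Wasserstein-1 distance, and $A^\delta$ is the closed $\delta$-neighbourhood of $A$.

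\begin{lemma}[Upper bound]\label{lem-up}
For closed $A$ we have $\limsup_kk^{-2}\log\Pi(A)\le-2\inf_AR$.
\end{lemma}

\begin{proof}
Fix $a,\theta\in(0,1)$. Put $R_a=\sum_ja^{2j}c_j^2/j$ and $\Phi(x)=\theta k^2R_a(\mu_x)$. We claim that
\begin{equation}\label{expmom}
\log\int\e^{2\Phi}\,\d\Pi=o(k^2).
\end{equation}
Markov's inequality then gives the bound $-2\theta\inf_AR_a$. Since $A$ is compact and the continuous functions $R_a$ increase to $R$, the lemma follows as $a,\theta\uparrow1$.

Extend $F$ antisymmetrically to $I^k$, put $U=\e^\Phi F$, and let
$$
\mathcal E=\sum_i\int_{I^k}(\partial_iU)^2\,s(\d x_i)\prod_{j\ne i}m(\d x_j),
$$
where $\partial_i$ is the $s$-derivative in $x_i$. We estimate $\mathcal E$ from both sides.

The function $\Phi$ is smooth in the variables $\xi(x_i)$; call its partial derivatives $\Phi_i$. We have $(\partial_iU)^2=\partial_iF\,\partial_i(\e^{2\Phi}F)+\Phi_i^2\,\xi'(x_i)^2U^2$ and $\xi'^2\,\d s\le\d m$. Integration by parts therefore yields
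\begin{equation}\label{Agmon}
\mathcal E\le\int\Big(E+\sum_i\Phi_i^2\Big)U^2\,\d m^k,\qquad E\sim k^3/3 .
\end{equation}
Let $P_a$ be convolution with the Poisson kernel on the circle, and let $\langle\cdot\rangle$ be the average over the circle. With $c_j=c_j(\mu_x)$, put
$$
\rho(u)=1+2\sum_ja^jc_j\cos ju,\qquad\tilde\rho(u)=2\sum_ja^jc_j\sin ju,\qquad V(x)=\langle\rho^3\rangle-1 .
$$
Thus $\rho\ge0$ is the image under $P_a$ of the even extension of $\mu_x$, and $\Phi_i=-\theta k\,(P_a\tilde\rho)(\xi(x_i))$. The function $\rho+{\rm i}\tilde\rho$ extends analytically to the unit disc, with value $1$ at the centre. Hence $\langle\rho^3-3\rho\tilde\rho^2\rangle=1$, an identity familiar from the large deviations of Dyson's Brownian motion \cite{GZ}. By Jensen's inequality,
\begin{equation}\label{grad}
\sum_i\Phi_i^2\le\theta^2k^3\int P_a(\tilde\rho^2)\,\d\mu_x=\theta^2k^3\langle\rho\tilde\rho^2\rangle=\frac{k^3}3\,\theta^2V .
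\end{equation}

Next, split $I$ into $M$ intervals of $\eta$-measure $\pi/M$, and let $n_r(x)$ be the number of particles in the $r$th one. By \eqref{Krein}, the first $n$ Neumann eigenvalues of such an interval sum to $M^2n^3/3+o(k^3)$, uniformly in $n\le k$. On each product of these intervals, expand $U$ in products of Neumann eigenfunctions. By antisymmetry, no eigenfunction occurs twice in a product. Consequently
$$
\mathcal E\ge\frac{k^3}3\int\big(\langle\bar\rho^3\rangle-o(1)\big)U^2\,\d m^k,
$$
where $\bar\rho$ is the even function equal to $Mn_r/k$ on $((r-1)\pi/M,r\pi/M)$. The Poisson kernel is bounded and Lipschitz, so $\langle\bar\rho^3\rangle\ge\langle(P_a\bar\rho)^3\rangle\ge1+V-C_a/M$. Comparing with \eqref{Agmon} and \eqref{grad}, we get
$$
(1-\theta^2)\int VU^2\,\d m^k\le\big(C_a/M+o(1)\big)\int U^2\,\d m^k .
$$
Here $M$ is arbitrary, and $V=\langle3(\rho-1)^2+(\rho-1)^3\rangle\ge2\langle(\rho-1)^2\rangle\ge4R_a(\mu_x)$. So $\Phi$ has mean $o(k^2)$ under the probability measure $\widetilde\Pi\propto\e^{2\Phi}\Pi$. Now $\log\int\e^{2\Phi}\d\Pi=-\log\int\e^{-2\Phi}\d\widetilde\Pi\le2\int\Phi\,\d\widetilde\Pi$ proves \eqref{expmom}.
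\end{proof}

The next lemma will take the place of a spectral gap estimate.

\begin{lemma}\label{lem-swap}
If $\delta\in(0,1)$ and $|l\setminus[k]|\le\delta k$, then $\Pi_l(A)\le4^k\,\Pi(A^{2\pi\delta})$.
\end{lemma}

\begin{proof}
Let $l'=l\cap[k]$ and $n=|l'|$. For $B\subset[k]$ with $|B|=n$, the empirical measure of $x_B=(x_i)_{i\in B}$ is within $\pi\delta$ of $\mu_x$. Laplace expansion gives $F_l(x)^2\le2^k\sum_BF_{l'}(x_B)^2F_{l\setminus l'}(x_{B^c})^2$. Integrating, we find $\Pi_l(A)\le2^k\Pi_{l'}(A^{\pi\delta})$.

By the Cauchy--Binet formula, the $n$-point correlation function of $\Pi$ is the sum of $F_{l''}^2$ over all $n$-element sets $l''\subset[k]$, and so it is at least $F_{l'}^2$. Hence $\Pi_{l'}(A^{\pi\delta})$ is at most the $\Pi$-expected number of sets $B$ with $\mu_{x_B}\in A^{\pi\delta}$. This is at most $2^k\Pi(A^{2\pi\delta})$.
\end{proof}

\begin{theorem}[LDP in equilibrium]\label{thm-stat}
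For a nonsingular diffusion, $\mu^\xi$ satisfies the LDP with rate function $2R$ under $\Pi$, and with rate function $R$ under $Q$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem-up} and \eqref{QPi}. For the lower bounds, let $A$ be the open ball of radius $\delta\in(0,1)$ around some $\mu$ with $R(\mu)<\infty$, and put $A'=A^{2\pi\delta}$. Fix an integer $T\ge2$, let $n=Tk$, and consider
\begin{equation}\label{Z}
Z=\sum_l\Lambda_l^{-n}\Pi_l(A)=\int_{W_k^n}{\bf1}\{\mu_{x^1}\in A\}\,K(x^1,x^2)\cdots K(x^n,x^1)\,\d m^{kn}.
\end{equation}
A star will refer to the dual diffusion, in which $s$ and $m$ are exchanged. It has the same $\eta$ and $\xi$. A superscript $0$ will refer to Brownian motion, whose coordinate is the identity.

The monotone map $\xi$ sends $\eta$ to Lebesgue measure. Hence $Z^0$ is obtained by replacing both $s$ and $m$ with $\eta$ in \eqref{K} and in the integral \eqref{Z}. For intervals $J$ and functions $f,g\ge0$, the Cauchy--Schwarz inequality gives
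$$
\eta(J)^2\le s(J)m(J),\qquad\Big(\int\sqrt{fg}\,\d\eta^{kn}\Big)^2\le\int f\,\d m^{kn}\int g\,\d s^{kn}.
$$
With $C=s(I)m(I)/\pi^2$ we obtain the key inequality
\begin{equation}\label{dual}
(Z^0)^2\le C^n\,Z\,Z^* .
\end{equation}

Clearly $Z^0\ge(k!)^{-2n}\Pi^0(A)$. To bound $Z$, note that $\lambda_j\sim j^2$ implies $\Lambda^n=(k!)^{2n}\e^{o(k^2)}$ and $\sum_l\Lambda/\Lambda_l\le\Lambda(\sum_j\lambda_j^{-1})^k=\e^{o(k^2)}$. If $|l\setminus[k]|>\delta k$ and $k$ is large, then
$$
\Lambda_l/\Lambda\ge\prod_{k<j\le k+\delta k}\lambda_j/\lambda_k\ge\e^{c_\delta k}.
$$
For all other $l$ we use Lemma~\ref{lem-swap}. This gives
$$
(k!)^{2n}Z\le\e^{o(k^2)}\big(\Pi(A')+\e^{-c_\delta Tk^2}\big).
$$
The same applies to $Z^*$, and \eqref{dual} becomes
$$
\Pi^0(A)^2\le\e^{o(k^2)}\big(\Pi(A')+\e^{-c_\delta Tk^2}\big)\big(\Pi^*(A')+\e^{-c_\delta Tk^2}\big).
$$
Choose $T$ with $c_\delta T>4R(\mu)$. Use the known lower bound for $\Pi^0$, and apply Lemma~\ref{lem-up} to $\Pi^*$. We obtain
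$$
\liminf_kk^{-2}\log\Pi(A')\ge-4R(\mu)+2\inf_{A'}R .
$$
By lower semicontinuity the right-hand side tends to $-2R(\mu)$ as $\delta\downarrow0$. This is the lower bound for $\Pi$.

By \eqref{K} we have $K\le C^k$, and $K(x,y)=0$ unless $x_{i-1}<y_i<x_{i+1}$ for all $i$. In the latter case $\mu_y$ is within $\pi/k$ of $\mu_x$. So the equation $F=\Lambda KF$ gives $F(x)\le\e^{o(k^2)}Q(A^{\pi/k})$ whenever $\mu_x\in A$. Thus $\Pi(A)\le\e^{o(k^2)}Q(A^{\pi/k})^2$, which gives the lower bound for $Q$.
\end{proof}

\section{Times much larger than $1/k$}\label{sec-relax}

\noindent We now estimate $q_t$ uniformly. Total positivity reduces this to the two extreme corners of $W_k$, where the kernel can be written in terms of spectral data. For a single birth-and-death chain this strategy is standard, see \cite{DS}. To avoid factors $\frac12$, we write $q=q_{2t}$ in this section.

The solution of $-\frac{\d}{\d m}u'=\lambda u$ with $u(0)=0$, $u'(0)=1$ is $u(x,\lambda)=\sum_n(-\lambda)^nu_n(x)$, where $u_0(x)=s((0,x))$ and $u_{n+1}(x)=\int_0^xs(\d y)\int_0^yu_n\,\d m$. The $u_n$ increase, so
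\begin{equation}\label{un}
u_{n+r}(x)\le u_n(x)\,\eps(x)^r/(r!)^2,\qquad\eps(x)=s((0,x))\,m((0,x)).
\end{equation}
In particular $|u(x,\lambda)|\le C\e^{C\sqrt{|\lambda|}}$, and Hadamard's factorisation gives $u(\pi,\lambda)=s(I)\prod_i(1-\lambda/\lambda_i)$. Put $a_j=\phi_j'(0)$ and $b_j=\phi_j'(\pi)$. Then
\begin{equation}\label{ab}
\e^{-Cj}\le|a_j|,|b_j|\le C\lambda_j,\qquad a_jb_j\prod_{i\ne j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)=-\frac{\lambda_j}{s(I)},\qquad\prod_i\Big(1+\frac{\lambda_j}{\lambda_i}\Big)\le\e^{Cj}.
\end{equation}
Indeed, $\phi_j=a_ju(\cdot,\lambda_j)$ has norm one, which bounds $|a_j|$ from below, and $b_j$ is symmetric. Since $\phi_j'$ has a zero, $|\phi_j'|\le\lambda_j\int|\phi_j|\,\d m$. The identity is Green's formula $\int u^2\d m=u'(\pi,\lambda)\,\partial_\lambda u(\pi,\lambda)$ at $\lambda=\lambda_j$. The last product equals $u(\pi,-\lambda_j)/s(I)$.

Order $W_k$ componentwise, and adjoin a least element $-$ and a greatest element $+$. With $\lambda_l=(\lambda_i)_{i\in l}$, put
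$$
\chi_l(-)=\frac{h(\lambda_l)\prod_{i\in l}a_i}{h(\lambda_{[k]})\prod_{i\le k}a_i},\qquad\chi_l(+)=\frac{h(\lambda_l)\prod_{i\in l}b_i}{h(\lambda_{[k]})\prod_{i\le k}b_i},
$$
and extend $q$ by the series \eqref{q}.

\begin{lemma}[Reduction to the corners]\label{lem-corner}
Let $B=\max\{q(-,-),q(+,+)\}$ and $\beta=q(-,+)$. Then $\beta^2\le Bq(x,y)$ and $\beta q(x,y)\le B^2$ for all $x,y\in W_k$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{MLR}
q(x,y)\,q(x',y')\ge q(x,y')\,q(x',y)\qquad\text{if }x\le x',\ y\le y'.
\end{equation}
Within $W_k$ we may replace $q$ by $p_{2t}$. Suppose that each pair differs in one component. By the Desnanot--Jacobi identity, the difference of the two sides is then a product of Karlin--McGregor determinants of sizes $k-1$ and $k+1$, hence nonnegative. In general, raise the components one at a time, starting from the top, and multiply the resulting cross-ratios.

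To extend \eqref{MLR} to the corners, expand
$$
\frac{\det[u(x_i,\lambda_{l_j})]}{\prod_iu_{i-1}(x_i)}=\sum_{n_1,\dots,n_k\ge0}\det[(-\lambda_{l_j})^{n_i}]\prod_i\frac{u_{n_i}(x_i)}{u_{i-1}(x_i)} .
$$
The term with $n_i=i-1$ for all $i$ equals $h(-\lambda_l)$. In any other nonzero term the $n_i$ are distinct, so the first $i$ with $n_i\ne i-1$ has $n_i\ge i$. By \eqref{un}, the terms with a given such $i$ contribute at most
$$
C_k\e^{C_k\sqrt{E_l}}\;\eps(x_i)\Big/\prod_{r>i}u_{r-1}(x_r).
$$
Choose $x_k$ small, then $x_{k-1}$ much smaller, and so on. This produces a sequence $x\to(0,\dots,0)$ along which $\chi_l(x)\to\chi_l(-)$ and $|\chi_l(x)|\le C_k\e^{C_k\sqrt{E_l}}$. The other corner is symmetric. By dominated convergence, $q\ge0$ and \eqref{MLR} hold on the enlarged set.

The $\chi_l$ are orthonormal in $L^2(\Pi)$, so $\int q(x,y)\,\Pi(\d x)=1$, also for $y=\pm$. Put $x=-$ in \eqref{MLR} and integrate over $x'$. This shows that $q(-,\cdot)$ decreases. Likewise $q(+,\cdot)$ increases, and so $\beta\le q(\pm,\cdot)\le B$. It remains to use the two instances $q(-,-)q(x,y)\ge q(-,y)q(x,-)$ and $q(x,-)q(+,y)\ge q(x,y)q(+,-)$ of \eqref{MLR}.
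\end{proof}

\begin{theorem}[Uniform kernel estimate]\label{thm-kernel}
If the diffusion is nonsingular and $kt_k\to\infty$, then $\sup_{x,y\in W_k}|\log q_{t_k}(x,y)|=o(k^2)$.
\end{theorem}

\begin{proof}
Let $t=t_k/2$ and fix $\delta\in(0,\frac12)$. By Lemma~\ref{lem-corner} it suffices to show that $B\le\e^{(C\delta+o(1))k^2}$ and $\beta\ge\e^{-(C\delta+o(1))k^2}$, with $C$ independent of $\delta$.

{\it Equal corners.} Let $v_i=a_i(1,\lambda_i,\dots,\lambda_i^{k-1})$. For $i>k$, Lagrange interpolation gives $v_i=\sum_{j\le k}d_{ij}v_j$ with
$$
d_{ij}=\frac{a_i}{a_j}\prod_{r\le k,\,r\ne j}\frac{1-\lambda_i/\lambda_r}{1-\lambda_j/\lambda_r}.
$$
Adding the factors with $r>k$ to the denominator only decreases its modulus, so \eqref{ab} gives $|d_{ij}|\le\e^{Ci}$. Up to sign, $\chi_l(-)$ is the minor of $(d_{ij})$ with rows $l\setminus[k]$ and columns $[k]\setminus l$. Its size is at most $k$, so $|\chi_l(-)|^2\le\prod_{i\in l\setminus[k]}\e^{Ci}$ after enlarging $C$. Also $E_l-E\ge\sum_{i\in l\setminus[k]}(\lambda_i-\lambda_k)$. Hence
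$$
q(-,-)\le2^k\prod_{i>k}\big(1+\e^{Ci-t(\lambda_i-\lambda_k)}\big).
$$
The factors with $i\le(1+\delta)k$ contribute at most $\e^{C\delta k^2}$. For the others, $t(\lambda_i-\lambda_k)\ge c_\delta\,kt\,i$, so their product stays bounded. The same argument applies to $q(+,+)$.

{\it Opposite corners.} For $l\subset[N]$, the identity in \eqref{ab} gives
$$
\chi_l(-)\chi_l(+)=\frac{\prod_{j\le k<i\le N}(\lambda_i-\lambda_j)}{\prod_{j\in l,\,i\in[N]\setminus l}(\lambda_i-\lambda_j)}\times\prod_{i>N}\frac{\prod_{j\le k}(1-\lambda_j/\lambda_i)}{\prod_{j\in l}(1-\lambda_j/\lambda_i)}.
$$
Call the first factor $\gamma_{l,N}$. The second is at least one and tends to one as $N\to\infty$. By dominated convergence, $\beta$ is the limit of $\beta_N=\sum_{l\subset[N]}\e^{-t(E_l-E)}\gamma_{l,N}$.

To remove the signs we use Schur polynomials $\mathsf s_\nu$. Let $z_1>\dots>z_N>0$. Evaluate $\mathsf s_{(n^k)}(z_1,\dots,z_N)$ once by Laplace expansion of the bialternant, and once by splitting the variables:
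$$
\sum_{l\subset[N]}\frac{\prod_{j\in l}z_j^n}{\prod_{j\in l,\,i\in[N]\setminus l}(1-z_i/z_j)}=(z_1\cdots z_k)^n\sum_{\nu_1\le n}\mathsf s_\nu(z_k^{-1},\dots,z_1^{-1})\,\mathsf s_\nu(z_{k+1},\dots,z_N).
$$
Take independent geometric weights $w_{ij}$, $j\le k<i\le N$, with $\P(w_{ij}\ge r)=(z_i/z_j)^r$. By the RSK correspondence \cite[Ch.~7]{St}, the last sum, multiplied by $\prod_{j\le k<i\le N}(1-z_i/z_j)$, is the probability that every path with steps $i\to i+1$ or $j\to j-1$ has total weight at most $n$. Such a path meets each value of $i-j$ at most once. The numbers $\theta_d=\frac12\sqrt k\,(k+d)^{-3/2}$ satisfy $\sum_{d\ge1}\theta_d\le1$. So this probability is at least $\prod\P(w_{ij}\le n\theta_{i-j})$. Put $z_i=\e^{-t\lambda_i/n}$, let $n\to\infty$ to obtain a bound on $\beta_N$, and then let $N\to\infty$:
$$
\beta\ge\prod_{j\le k<i}\big(1-\e^{-t\theta_{i-j}(\lambda_i-\lambda_j)}\big).
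$$
With the decreasing function $g(v)=-\log(1-\e^{-v})$, this yields
$$
-\log\beta\le\sum_{j\le k<i}g\Big(c\,kt\sqrt{i/k}\,(1-\lambda_j/\lambda_i)\Big).
$$
If $j\le(1-\delta)k$ or $i>2k$, then $1-\lambda_j/\lambda_i\ge\delta$ for large $k$. These terms sum to at most $k^2\int_1^\infty g(c\delta kt\sqrt v)\,\d v=o(k^2)$. Once $ckt\ge1$, each remaining term is at most $1-\log(1-\lambda_j/\lambda_i)$. By \eqref{ab},
$$
\prod_{i>j}(1-\lambda_j/\lambda_i)^{-1}=\frac{s(I)|a_jb_j|}{\lambda_j}\prod_{i<j}(\lambda_j/\lambda_i-1)\le\e^{Cj}.
$$
So the remaining terms sum to at most $Ck$ for each of at most $\delta k+1$ values of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-A}]
We have
\begin{equation}\label{density}
\frac{\d Q_{x,t}}{\d Q}(y)=\frac{q_t(x,y)}{\int q_t(x,\cdot)\,\d Q}.
\end{equation}
For $t=t_k$ this is $\e^{o(k^2)}$, uniformly in $x$ and $y$. Now apply Theorem~\ref{thm-stat}.
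\end{proof}

\section{Times of order at most $1/k$}\label{sec-short}

\noindent Here the diffusion is Brownian motion. Even a well chosen starting point cannot produce the rate function $R$, because the first Fourier coefficient has not had time to build up its equilibrium variance.

\begin{proof}[Proof of Theorem~\ref{thm-B}]
Assume that the lower bound holds. Write $x=x^{(k)}$ and $t=t_k$, and pass to a subsequence along which $kt\to T/2<\infty$.

Suppose first that $T=0$. Since $W_k$ is convex, Pr\'ekopa's theorem shows that $Q_{x,t}$ has a log-concave density with respect to the Gaussian law $N(x,t\,{\rm Id})$. Hence it satisfies the Gaussian concentration inequality with variance $t$ \cite{Le}. The map $y\mapsto c_1(\mu_y)$ is $k^{-1/2}$-Lipschitz. So one of the open sets $\{c_1>\frac18\}$ and $\{c_1<-\frac18\}$ has probability at most $2\e^{-k/(128t)}$. Both contain measures with finite $R$, and $k/t\gg k^2$. This is a contradiction.

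Now let $T>0$. We claim that
\begin{equation}\label{infq}
\inf_yq_{T/k}(x,y)\ge\e^{-o(k^2)}.
\end{equation}
Since $\int q_t(x,\cdot)\,\d\Pi=1$, the denominator in \eqref{density} is at least $(\|F\|_\infty\int F)^{-1}\ge\e^{-o(k^2)}$. Hence $\sup_{\mu_y\in A}q_t(x,y)\ge\e^{-o(k^2)}Q_{x,t}(A)/Q(A)$. Apply this to shrinking balls around measures with finite $R$, which are dense. The assumed lower bound and the upper bound for $Q$ give $\sup_{\mu_y\in A}q_t(x,y)\ge\e^{-o(k^2)}$ for every nonempty open $A$.

Fix $\eps\in(0,1)$. For $y,y'\in W_k$, the quantity $|y-y'|^2$ is at most $\pi k$ times the distance between $\mu_y$ and $\mu_{y'}$. Cover $\mathcal M_1$ by finitely many small balls. We see that, for large $k$, every $y'\in W_k$ admits a $y$ with $|y-y'|^2\le\eps k$ and $q_t(x,y)\ge\e^{-\eps k^2}$.

By Weyl's character formula, the $\chi_l$ are the irreducible characters of the compact group ${\rm Sp}(k)$. For the bi-invariant metric that is Euclidean in the eigenangles, their Laplace eigenvalues are $E-E_l$. So $q_t(x,\cdot)$ is a positive solution of the heat equation on a manifold of dimension $k(2k+1)$ and nonnegative Ricci curvature. The Harnack inequality of Li and Yau \cite{LY} states that, for $t'>t$,
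$$
q_t(x,y)\le q_{t'}(x,y')\,(t'/t)^{k(2k+1)/2}\exp\frac{|y-y'|^2}{2(t'-t)}.
$$
With $t'=(1+\sqrt\eps)t$ we get $\inf q_{t'}(x,\cdot)\ge\e^{-C_T\sqrt\eps k^2}$. This infimum is nondecreasing in time, by the Chapman--Kolmogorov equation, and $t'\le T/k$ for large $k$. This proves \eqref{infq}.

Let $Y$ be the motion conditioned never to exit, started at $x$. It has generator $\frac12\Delta+\nabla\log F\cdot\nabla$ and transition probabilities $q_t(x,y)\Pi(\d y)$. By \eqref{infq}, $\mu_{Y(T/k)}$ satisfies the large-deviation lower bound with rate function $2R$. Write $c_j(v)=c_j(\mu_{Y(v/k)})$. It\^o's formula and the explicit form of $F$ give
\begin{align*}
\d c_1&=\big(-c_1+O(1/k)\big)\d v+\d M_1,&\d\langle M_1\rangle&=\frac{1-c_2}{2k^2}\,\d v,\\
\d c_2&=\big(-2c_2-2c_1^2+O(1/k)\big)\d v+\d M_2,&\d\langle M_2\rangle&\le\frac4{k^2}\,\d v,
\end{align*}
with continuous martingales $M_1,M_2$ starting at zero. Let $\Omega_\eps$ be the event that $|M_1|+|M_2|\le\eps$ on $[0,T]$. Its complement has probability at most $\e^{-\kappa_\eps k^2}$ for large $k$, with some $\kappa_\eps>0$.

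The event $\{|c_1(T)|+|c_2(T)|<\eps\}$ has probability $\e^{-o(k^2)}$, so it meets $\Omega_\eps$. Gronwall's inequality, run backwards along one path in the intersection, gives $|c_1(0)|+|c_2(0)|\le C_T\eps$. Thus the deterministic numbers $c_1(0)$ and $c_2(0)$ tend to zero. Run forwards, it gives $\sup_{[0,T]}|c_2|\le C_T\eps$ on $\Omega_\eps$. Moreover,
$$
c_1(T)=o(1)+\int_0^T\e^{v-T}\,\d M_1(v).
$$
On $\Omega_\eps$ this integral has quadratic variation at most $\sigma/(4k^2)$, where $\sigma=(1+C_T\eps)(1-\e^{-2T})$. Fix $\eps$ so small that $\sigma<1$. For $a\in(0,\frac12)$, the exponential martingale inequality yields
$$
\P(c_1(T)>a)\le\e^{-\kappa_\eps k^2}+\e^{-(2a^2/\sigma-o(1))k^2}.
$$
The density $(1+2b\cos u)/\pi$ has $c_1=b$ and $R=b^2$. Letting $b\downarrow a$, the lower bound gives $\P(c_1(T)>a)\ge\e^{-(2a^2+o(1))k^2}$. For $2a^2<\kappa_\eps$ this is a contradiction.
\end{proof}

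\section{Singular diffusions}\label{sec-sing}

\noindent We return to general $s$ and $m$. The rate function $R$ prescribes the cost of pushing almost all particles into a short interval. We show that this restricts the growth of the spectrum.

\begin{proof}[Proof of Theorem~\ref{thm-C}(i)]
Fix integers $L\ge3$ and $N\ge2$, and put $\delta=1/L$, $M=LN$. Split $I$ into $M$ open intervals $\widetilde J$ whose images under the cosine have length $2/M$. Their preimages $J=\zeta^{-1}(\widetilde J)$ are disjoint open intervals. The set $\{\mu\colon\mu(\widetilde J)>1-\delta\}$ is open. It contains the pull-back of the arcsine law of $\cos\widetilde J$, for which $R=\frac12\log M$. Let $A_J$ be the event that $J$ contains at least $n=\lceil(1-\delta)k\rceil$ particles. By assumption,
\begin{equation}\label{cheap}
Q(A_J)\ge M^{-k^2/2}\,\e^{-o(k^2)} .
\end{equation}

Let $S$ be the restriction map from ${\rm span}(\phi_1,\dots,\phi_k)$ to $L^2(J,m)$, with singular values $1\ge\sigma_1\ge\dots\ge\sigma_k$. Under the determinantal measure $\Pi$, the expected number of $n$-element sets of particles in $J$ is the $n$th elementary symmetric polynomial in the $\sigma_i^2$. So $\Pi(A_J)\le2^k\prod_{i\le n}\sigma_i^2$.

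Let $G_J$ be the Dirichlet Green operator of $J$, with eigenvalues $1/\lambda_j(J)$. The range of $S-G_JSH$ consists of functions that are affine in the scale, so this operator has rank at most two. By iteration, $S-G_J^pSH^p$ has rank at most $2p$. Hence
$$
\sigma_{j+2p}\le\big(\lambda_k/\lambda_j(J)\big)^p .
$$
Take $j=\lceil\delta k\rceil$ and $P=\sum_{i=j}^n\lfloor(i-j)/2\rfloor\sim(1-2\delta)^2k^2/4$. By \eqref{QPi},
$$
Q(A_J)\le(Ck\lambda_k)^{k/2}\big(\lambda_k/\lambda_j(J)\big)^P .
$$
Compare this with \eqref{cheap}. The min-max principle gives $\lambda_{Nk}\le\lambda_{Mj}\le\max_J\lambda_j(J)$. So, for all large $k$,
$$
\log\lambda_{Nk}\le\Big(1+\frac Ck\Big)\log\lambda_k+\Gamma,\qquad\Gamma=\frac{2\log(LN)}{(1-2/L)^2}+1 .
$$
Iterate along $k=N^r$. Since $\prod_r(1+CN^{-r})$ converges, we first get $\log\lambda_{N^r}=O(r)$ and then $\log\lambda_{N^r}\le(\Gamma+o(1))r$. By monotonicity, $\limsup_k\log\lambda_k/\log k\le\Gamma/\log N$. Letting $N\to\infty$ and then $L\to\infty$ gives the bound $2$. Finally, $\lambda_k\ge ck^2$ by \eqref{Krein}.
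\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-C}(ii)]
Let $s$ be Lebesgue measure. Let $f_k(m)$ be the $Q$-expected fraction of particles in $(0,\pi/2)$ when the speed measure is $m$. If $\mu^\zeta$ converges to the uniform distribution, then $f_k(m)\to\zeta(\pi/2)/\pi$. So it suffices to make $f_k(m)$ oscillate.

For fixed $k$, both $\lambda_k(m)$ and $f_k(m)$ are continuous under uniform convergence of the distribution function of $m$. Indeed, integration by parts shows that the compact operator on $H_0^1(I)$ with form $\int uv\,\d m$ then converges in norm. Its eigenvalues $1/\lambda_j$ are simple, so they converge, and the eigenfunctions converge uniformly.

Let $r_p$ equal $1$ on the left half and $-1$ on the right half of each dyadic subinterval of $I$ of length $\pi2^{-p}$. Let $I_n=(0,\pi/2)$ for odd $n$ and $I_n=(\pi/2,\pi)$ for even $n$. For integers $1=p_1<p_2<\cdots$, to be chosen, put
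$$
w_0=1,\qquad w_n=w_{n-1}\big(1+\tfrac12{\bf1}_{I_n}r_{p_n}\big),\qquad m_n(\d x)=w_n(x)\,\d x .
$$
A dyadic interval of generation $p_{n+1}$ has positive $m_n$-mass, at most $\pi(3/2)^n2^{-p_{n+1}}$, and later steps do not change this mass. Hence the $m_n$ converge to an atomless measure $m$ of full support. The distribution functions of $m$ and $m_n$ differ by at most $\pi(3/2)^n2^{-p_{n+1}}$.

The $n$th step multiplies the Hellinger measure of $I_n$ by $\gamma=\frac12(\sqrt{3/2}+\sqrt{1/2})<1$ and leaves the other half unchanged. By Theorem~\ref{thm-stat}, $f_k(m_n)\to\alpha_n$ as $k\to\infty$, where $\alpha_n=\frac12$ for even $n$ and $\alpha_n=\gamma/(1+\gamma)$ for odd $n$.

Given $p_1,\dots,p_n$, choose $k_n>k_{n-1}$ such that $|f_{k_n}(m_n)-\alpha_n|<1/n$ and $\omega_k\ge2^{n+1}$ for all $k\ge k_n$. Then choose $p_{n+1}$ so large that, whatever the later choices,
$$
|f_{k_n}(m)-\alpha_n|<2/n\qquad\text{and}\qquad\lambda_k(m)\le2\lambda_k(m_n)\quad\text{for }k\le k_n .
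$$
Thus $f_k(m)$ does not converge. Since $w_n\ge2^{-n}$, the min-max principle gives $\lambda_k(m_n)\le2^nk^2$. For $n\ge2$ and $k_{n-1}\le k\le k_n$ we conclude that $\lambda_k(m)\le2\omega_kk^2$.
\end{proof}

\begin{thebibliography}{AOW}\small
\bibitem[Ag]{Ag} S.~Agmon, {\it Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton Univ. Press, 1982.
\bibitem[AOW]{AOW} T.~Assiotis, N.~O'Connell and J.~Warren, Interlacing diffusions, arXiv:1607.07182.
\bibitem[BG]{BG} G.~Ben Arous and A.~Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, {\it Probab. Theory Related Fields} {\bf108} (1997).
\bibitem[CA]{CA} S.~Chan-Ashing, On the cutoff phenomenon for Dyson--Jacobi processes, arXiv:2601.20390.
\bibitem[DL1]{DL1} A.~Deleporte and G.~Lambert, Universality for free fermions and the local Weyl law for semiclassical Schr\"odinger operators, arXiv:2109.02121.
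\bibitem[DL2]{DL2} A.~Deleporte and G.~Lambert, Central limit theorem for smooth statistics of one-dimensional free fermions, arXiv:2304.12275.
\bibitem[DS]{DS} P.~Diaconis and L.~Saloff-Coste, Separation cut-offs for birth and death chains, {\it Ann. Appl. Probab.} {\bf16} (2006).
\bibitem[DyL]{DyL} F.~J.~Dyson and A.~Lenard, Stability of matter I, {\it J. Math. Phys.} {\bf8} (1967).
\bibitem[ES]{ES} P.~Eichelsbacher and M.~Stolz, Large deviations for random matrix ensembles in mesoscopic physics, arXiv:math/0610811.
\bibitem[GK]{GK} F.~R.~Gantmacher and M.~G.~Krein, {\it Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea, 2002.
\bibitem[GZ]{GZ} A.~Guionnet and O.~Zeitouni, Large deviations asymptotics for spherical integrals, {\it J. Funct. Anal.} {\bf188} (2002).
\bibitem[KK]{KK} I.~S.~Kac and M.~G.~Krein, On the spectral functions of the string, {\it Amer. Math. Soc. Transl. (2)} {\bf103} (1974).
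\bibitem[KM]{KM} S.~Karlin and J.~McGregor, Coincidence probabilities, {\it Pacific J. Math.} {\bf9} (1959).
\bibitem[KS]{KS} W.~K\"onig and P.~Schmid, Brownian motion in a truncated Weyl chamber, arXiv:1008.3142.
\bibitem[Le]{Le} M.~Ledoux, {\it The Concentration of Measure Phenomenon}, AMS, 2001.
\bibitem[LY]{LY} P.~Li and S.-T.~Yau, On the parabolic kernel of the Schr\"odinger operator, {\it Acta Math.} {\bf156} (1986).
\bibitem[Me]{Me} P.-L.~M\'eliot, The cut-off phenomenon for Brownian motions on compact symmetric spaces, {\it Potential Anal.} {\bf40} (2014).
\bibitem[RS]{RS} M.~Reed and B.~Simon, {\it Methods of Modern Mathematical Physics IV}, Academic Press, 1978.
\bibitem[SV]{SV} M.~Solomyak and E.~Verbitsky, On a spectral problem related to self-similar measures, {\it Bull. London Math. Soc.} {\bf27} (1995).
\bibitem[St]{St} R.~P.~Stanley, {\it Enumerative Combinatorics}, Vol.~2, Cambridge Univ. Press, 1999.
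\end{thebibliography}

\end{document}
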